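# Eigenvalue Elimination via a Schur Complement: a Proof by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Blank's theorem on the elimination of eigenvalues by a Schur complement. Let a real symmetric, possibly indefinite matrix and its leading block both be nonsingular. If all eigenvectors with eigenvalues in an open interval around zero are supported in the leading block, then the Schur complement has no eigenvalue in that interval, and the number of its eigenvalues on either side is known. The proof completes a square and observes that two subspaces meet only in the origin. It uses no minimax principle, no interlacing theorem and no inverse of the full matrix, and the inertia of the Schur complement is an outcome of the argument rather than an ingredient. Blank's additional hypothesis on the spectrum of the leading block is not needed.

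**Key words:** Schur complement, preconditioning, deflation, inertia, symmetric indefinite matrices.

**MSC:** 15A18, 15A42, 65F08

## 1 Introduction

Block elimination replaces a symmetric linear system by a smaller one, whose matrix is a Schur complement. Blank [1] used a single step of this kind as a preconditioner for problems from state estimation. The method rests on [1, Theorem 3.2]: eigenvalues close to zero disappear if their eigenvectors lie in the coarse subspace that is eliminated. Her proof first derives two-sided estimates for the eigenvalues of congruent matrices by applying the minimax principle to their inverses. It then invokes the law of inertia and distinguishes three kinds of eigenvectors of the block diagonalized matrix. An additional hypothesis on the leading block puts the corresponding eigenvalues in the required order.

Several earlier results are close to this theorem. For positive definite matrices, deflation of an exactly invariant subspace removes the associated eigenvalues [2], and perturbed subspaces are treated in [5]. Haynsworth [3] determined the inertia of a Schur complement, and Schmidt and Starke [8] used a coarse space to remove negative eigenvalues. Markham [6] obtained eigenvalue bounds for Schur complements from Cauchy's interlacing theorem. Smith [9] showed that the eigenvalues of the (generalized) inverses of a Hermitian matrix and of its Schur complement interlace. Passing to inverses in this way, together with Haynsworth's formula, gives the shortest alternative to the proof in [1] that we know. We write it out in section 4.1.

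Both of these proofs need the inertia of the Schur complement in order to number its eigenvalues, and both estimate the size of the eigenvalues by a separate argument. Our observation is that the separate argument can be dropped. The dimension count which yields the inertia also yields the estimate, if we compare the quadratic form with a multiple of the squared norm of the remaining unknowns instead of with zero. This costs one line.

The tools are classical. Intersecting two subspaces is the usual way to prove the law of inertia and the interlacing theorems [4, 7]. Eigenvalue inequalities are derived systematically from inertias of shifted matrices in [10], and pencils in which only one block is shifted are familiar from static condensation. Our contribution is their use for Blank's theorem.

Section 2 fixes the notation and recalls the theorem. Section 3.1 contains the complete proof. Sections 3.2 and 3.3 are independent supplements, on inexact eigenvectors and on the auxiliary estimate of [1]. In section 4 we compare the proofs and give examples, and section 5 concludes.

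## 2 Problem Formulation

### 2.1 The Schur Complement

Throughout, $X$ is a real symmetric $n\times n$ matrix with eigenvalues

$$\lambda_1\le\dots\le\lambda_s<0<\lambda_{s+1}\le\dots\le\lambda_n$$

and orthonormal eigenvectors $v_1,\dots,v_n$. The cases $s=0$ and $s=n$ are allowed, and $\|\cdot\|$ is the Euclidean norm. We partition

$$X=\begin{pmatrix}X_{0,0}&X_{0,J}\\ X_{J,0}&X_{J,J}\end{pmatrix},\qquad x=\begin{pmatrix}x_0\\ x_J\end{pmatrix},$$

where $X_{0,0}$ is nonsingular, has order $n_0<n$, and has $s_0$ negative eigenvalues. The vectors with $x_J=0$ form the *coarse subspace*. The Schur complement

$$S:=X_{J,J}-X_{J,0}X_{0,0}^{-1}X_{0,J}$$

has eigenvalues $\zeta_1\le\dots\le\zeta_{n-n_0}$. Eigenvalues are counted with multiplicity. To cover boundary cases we put $\lambda_0=\zeta_0=-\infty$ and $\lambda_{n+1}=\zeta_{n-n_0+1}=+\infty$.

Multiplying out verifies the identity

$$x^TXx=u^TX_{0,0}\,u+x_J^TS\,x_J,\qquad u:=x_0+X_{0,0}^{-1}X_{0,J}\,x_J. \tag{1}$$

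The map $x\mapsto(u,x_J)$ is a linear bijection, since $x_0$ can be recovered from $u$ and $x_J$.

### 2.2 The Elimination Theorem

Consider a nonempty range of indices $s-i',\dots,s+i$ in $\{1,\dots,n\}$ adjoining the change of sign, that is, with $i'\ge-1$ and $i\ge0$. Theorem 3.2 of [1] makes two assumptions:

- **(A)** $v_{l,J}=0$ for $l=s-i',\dots,s+i$;
- **(B)** the corresponding $\lambda_l$ are also the eigenvalues of $X_{0,0}$ of smallest modulus.

Its conclusion is

$$\zeta_1\le\dots\le\zeta_{s-s_0}\le\lambda_{s-i'}\le\lambda_{s+i}\le\zeta_{s-s_0+1}\le\dots\le\zeta_{n-n_0}. \tag{2}$$

We shall prove (2) from (A) alone.

## 3 A Dimension Count to Eliminate Eigenvalues

### 3.1 Elimination of Eigenvalues

The idea is that eigenvalues of $S$ below $\beta$ produce a subspace on which $x^TXx<\beta\|x_J\|^2$, while the eigenvectors of $X$ with positive eigenvalues span a subspace on which the opposite holds. There is only limited room for both.

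**Theorem 3.1** *Let $X$ and $X_{0,0}$ be as in section 2.1, and let $\alpha<0<\beta$. Suppose that $v_{l,J}=0$ whenever $\alpha<\lambda_l<\beta$. Then $s-s_0$ eigenvalues of $S$ are at most $\alpha$, and all the others are at least $\beta$.*

**Proof:** Let $m$ be the number of eigenvalues of $S$ below $\beta$. Let $U$ consist of all $x$ such that $u$ is a combination of eigenvectors of $X_{0,0}$ with negative eigenvalues and $x_J$ is a combination of eigenvectors of $S$ with eigenvalues below $\beta$. Then $\dim U=s_0+m$, and (1) gives

$$x^TXx<\beta\|x_J\|^2\qquad\text{for } 0\ne x\in U. \tag{3}$$

Let $V:=\operatorname{span}\{v_{s+1},\dots,v_n\}$. For $x=\sum_{l>s}c_lv_l\in V$ put $y:=\sum_{\lambda_l\ge\beta}c_lv_l$. By hypothesis $y_J=x_J$, so

$$x^TXx=\sum_{l>s}\lambda_lc_l^2\ \ge\ \beta\|y\|^2\ \ge\ \beta\|x_J\|^2\qquad\text{for } x\in V. \tag{4}$$

Hence $U\cap V=\{0\}$. Therefore $(s_0+m)+(n-s)\le n$, that is, $m\le s-s_0$.

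Now apply this bound to $-X$, with $-\alpha$ in place of $\beta$. It shows that $S$ has at most $(n-s)-(n_0-s_0)$ eigenvalues above $\alpha$. Thus at least $s-s_0$ of its $n-n_0$ eigenvalues are at most $\alpha$. As no more than $s-s_0$ lie below $\beta$, the assertion follows. q.e.d.

Blank's theorem is obtained by choosing the interval.

**Corollary 3.1** *Assumption (A) implies*

$$\zeta_{s-s_0}\le\lambda_{s-i'-1}\qquad\text{and}\qquad\lambda_{s+i+1}\le\zeta_{s-s_0+1}. \tag{5}$$

*In particular, (2) holds.*

**Proof:** Take $\alpha=\lambda_{s-i'-1}$ and $\beta=\lambda_{s+i+1}$ in Theorem 3.1. If one of these is infinite, every finite value of the same sign is admissible in its place, which gives the same conclusion. q.e.d.

Let $X$ be positive definite, so that $s=s_0=0$. Setting $x_0=0$ in (1) shows $x_J^TSx_J\le\lambda_n\|x_J\|^2$. If $v_1,\dots,v_i$ lie in the coarse subspace, we therefore have

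$$\operatorname{cond}_2(S)\le\lambda_n/\lambda_{i+1},$$

which contains the bound $\lambda_n/\lambda_i$ of [1, Corollary 3.1].

If $(\alpha,\beta)$ is chosen to contain no eigenvalue of $X$, the hypothesis of Theorem 3.1 is empty. We then recover Haynsworth's formula for nonsingular $X$: the matrix $S$ is nonsingular and has exactly $s-s_0$ negative eigenvalues.

### 3.2 Inexact Eigenvectors

In [1, section 3.2] it is asked whether the eigenvectors have to lie in the coarse subspace exactly. The hypothesis entered our count only through (4), so it suffices to revisit that line.

**Proposition 3.1** *Let $X$ and $X_{0,0}$ be as in section 2.1, let $0\le i<n-s$, and define $\beta>0$ by*

$$\frac1\beta=\frac1{\lambda_{s+i+1}}+\sum_{l=s+1}^{s+i}\frac{\|v_{l,J}\|^2}{\lambda_l}. \tag{6}$$

*Then every positive eigenvalue of $S$ is at least $\beta$.*

**Proof:** For $x=\sum_{l>s}c_lv_l\in V$ put $y:=\sum_{l>s+i}c_lv_l$. The triangle and Cauchy–Schwarz inequalities give

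$$\|x_J\|^2\le\Big(\|y\|+\sum_{l=s+1}^{s+i}|c_l|\,\|v_{l,J}\|\Big)^2\le\frac1\beta\Big(\lambda_{s+i+1}\|y\|^2+\sum_{l=s+1}^{s+i}\lambda_lc_l^2\Big)\le\frac{x^TXx}{\beta}.$$

Together with (3), this shows as before that at most $s-s_0$ eigenvalues of $S$ lie below $\beta$. The negative eigenvalues already account for that number. q.e.d.

Thus at most a factor of two is lost against (5) as long as the sum in (6) does not exceed $1/\lambda_{s+i+1}$. The negative eigenvalues are handled by passing to $-X$. Perturbation bounds for positive definite matrices can be found in [5].

### 3.3 General Symmetric Preconditioning

The congruence estimate [1, Theorem 3.1], on which the original proof is built, has not been used above. For completeness we show that it also follows from a count without inverting $X$, although we claim no saving in length here.

Let $M$ be nonsingular, and let $MXM^T$ have eigenvalues $\xi_1\le\dots\le\xi_n$ with orthonormal eigenvectors $w_1,\dots,w_n$. By Sylvester's law of inertia [4, Theorem 4.5.8], congruent symmetric matrices have the same numbers of negative, zero and positive eigenvalues. Hence $\xi_r$ and $\lambda_r$ have the same sign. Put $I_r:=\{s+1,\dots,r\}$ for $r>s$ and $I_r:=\{r,\dots,s\}$ for $r\le s$.

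**Proposition 3.2** *With $V_r:=\operatorname{span}\{v_l:l\in I_r\}$ and $W_r:=M^{-1}\operatorname{span}\{w_l:l\in I_r\}$ we have*

$$|\lambda_r|\min_{0\ne y\in W_r}\frac{\|My\|^2}{\|y\|^2}\ \le\ |\xi_r|\ \le\ |\lambda_r|\max_{0\ne y\in V_r}\frac{\|My\|^2}{\|y\|^2}. \tag{7}$$

**Proof:** Replacing $X$ by $-X$ if necessary, we may assume $r>s$. Denote the maximum by $\mu$. Since $r+(n-r+1)>n$, there is a unit vector $z\in\operatorname{span}\{w_r,\dots,w_n\}$ with $x:=M^Tz\in\operatorname{span}\{v_1,\dots,v_r\}$. Let $y$ be the orthogonal projection of $x$ onto $V_r$. Then $\|y\|^2=x^Ty=z^TMy\le\sqrt\mu\,\|y\|$, and so

$$\xi_r\le z^TMXM^Tz=x^TXx\le\lambda_r\|y\|^2\le\lambda_r\mu.$$

The lower bound is this upper bound for the pair $MXM^T$, $M^{-1}$ in place of $X$, $M$. q.e.d.

## 4 Comparison and Examples

### 4.1 The Route via the Inverse

The approach through inverses associated with [6, 9] adapts to Theorem 3.1 in four steps.

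1. The block inversion formula shows that $S$ is invertible and that $S^{-1}$ is the trailing block of $X^{-1}$. Hence $S^{-1}=\sum_l\lambda_l^{-1}v_{l,J}v_{l,J}^T$.
2. The terms with $\alpha<\lambda_l<\beta$ vanish, and $\sum_lv_{l,J}v_{l,J}^T=I$. So the spectrum of $S^{-1}$ lies in $[1/\alpha,1/\beta]$.
3. Taking reciprocals for each sign shows that $S$ has no eigenvalue in $(\alpha,\beta)$.
4. Haynsworth's formula shows that exactly $s-s_0$ eigenvalues lie to the left of this interval.

This argument also dispenses with (B) and yields (5). We therefore regard the proof, rather than the sharper statement, as the point of this paper.

Step 4 cannot be omitted, because the index $s-s_0$ is part of the assertion. Its standard proof consists of the congruence (1) and the dimension count behind the law of inertia. That is the argument of section 3.1 with $0$ in place of $\beta$ in (3) and (4). Keeping $\beta$ there requires only the remark that $y_J=x_J$, and it replaces steps 1–3 altogether. The proof of Theorem 3.1 thus relies on nothing beyond the spectral theorem and the inequality $\dim U+\dim V\le n$ for subspaces with trivial intersection.

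### 4.2 Examples

Both bounds in (5) are attained if $X$ is diagonal and the coarse subspace is spanned by exactly the eigenvectors in (A).

To see that (B) is a real restriction, let $0<\varepsilon<1$, $n_0=2$ and

$$X=\begin{pmatrix}1&0&0\\0&-\varepsilon&2\\0&2&\varepsilon\end{pmatrix}.$$

The eigenvalues are $-\rho,1,\rho$ with $\rho=\sqrt{4+\varepsilon^2}$, and $s=s_0=1$. The eigenvector for $\lambda_2=1$ lies in the coarse subspace. Assumption (B) fails, because $X_{0,0}$ has the eigenvalue $-\varepsilon$. Corollary 3.1 still gives $\zeta_1\ge\rho$, and indeed $S=\rho^2/\varepsilon$.

Finally, let $n=2$, $n_0=1$, $0<\lambda_1\le\lambda_2$ and $v_1=(\sqrt{1-\delta^2},\delta)^T$. Then

$$\frac1S=\frac{X_{0,0}}{\det X}=\frac{1-\delta^2}{\lambda_2}+\frac{\delta^2}{\lambda_1}.$$

This differs from (6) with $i=1$ only by $\delta^2/\lambda_2$. Hence the weight $1/\lambda_l$ on the eigenvector error in (6) is of the right order.

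## 5 Conclusions

For a nonsingular symmetric matrix with nonsingular leading block, the elimination theorem of [1] follows from one completed square and one dimension count, applied to $X$ and to $-X$. The count determines the size and the numbering of the remaining eigenvalues at the same time, and it needs no further information on the spectrum of the leading block. Since the eigenvectors enter through a single inequality, the argument also covers the case in which they lie only close to the coarse subspace. How to find a small subspace with this property in a given application is a separate question, which we have not addressed.
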